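# EIGENVALUES OF THE KERNEL TRANSITION ESTIMATOR IN DIFFUSIVE NULL RECURRENT TIME SERIES

Claude

*Autonomous unpublished manuscript*

A kernel estimate of a transition density defines an integral operator. We find the limit law of its leading eigenvalues when the data come from a null recurrent chain, either on the line with zero drift or on the half line with drift of order $1/x$. Every recurrence index $0<\beta<1$ is represented. The transition density is assumed to have a positive lower bound near the diagonal and a Gaussian upper bound, and the conditional variance is assumed to converge at infinity. For standard compactly supported kernels and bandwidths $n^{-1/2+\varepsilon}\le h\to0$, the leading eigenvalues $\hat\lambda_i$ are real and simple with probability tending to one. The variables $n(1-\hat\lambda_i)$ converge jointly to the eigenvalues of a Sturm–Liouville operator built from Brownian or Bessel local time. Thus the rate is $n$ whatever the values of $\beta$ and $h$, and for a random walk the limit is a nonparametric counterpart of the Dickey–Fuller distribution. We also show that the invariant density of the fitted chain stays at a positive $L^1$ distance from the kernel density estimate.

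*AMS subject classifications.* Primary 62M10, 62G07; secondary 60J05, 60J55, 34B24.

*Key words and phrases.* Null recurrent Markov chain, kernel transition density, unit root, local time, split chain, random Sturm–Liouville operator.

## 1. Introduction.

Two very different rates are associated with a unit root. The least squares root of a random walk approaches one at rate $n$ and has a nonnormal limit [Dickey and Fuller (1979)]. Kernel estimators are much slower. Karlsen and Tjøstheim (2001) showed that for a $\beta$-null recurrent chain they are asymptotically normal with an effective sample size of about $n^\beta h$, where $h$ is the bandwidth and $\beta=1/2$ for a random walk.

A kernel estimator of conditional expectations is, however, also an operator, and it has roots of its own, namely its eigenvalues. They describe how fast the fitted model forgets its starting point. It is natural to ask where they lie when the true model has no stationary distribution. Do they inherit the slow rate and the normal limit of the estimates from which they are computed?

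We answer this for the kernel estimator of the transition density. The chains considered have a Brownian or Bessel scaling limit and satisfy the density bounds of Section 3.1, and the bandwidth satisfies $n^{-1/2+\varepsilon}\le h\to0$. The leading eigenvalues then approach one at rate $n$. Their joint limit law is that of the spectrum of an explicit random differential operator (Theorem 5.1). It does not involve the kernel, the bandwidth, or the scale and shape of the innovations. For a random walk our bandwidth range is the one in the central limit theorems of Karlsen and Tjøstheim (2001), and the exponent $1/2$ cannot be increased. We also find the limit of the invariant density of the fitted chain (Theorem 5.2).

The existing nonstationary theory concerns the values of kernel estimators. Pointwise limits for random walks were obtained through local time by Phillips and Park (1998). Uniform rates are given by Wang and Chan (2014), Gao, Kanaya, Li and Tjøstheim (2015) and Duffy (2017), and kernel specification tests by Gao, King, Lu and Tjøstheim (2009) and Wang and Phillips (2012). Such error bounds are far larger than the spacing $1/n$ of the eigenvalues, and they do not reach the ends of the sample range.

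Eigenvalues of estimated transition operators have been studied under stationarity, notably by Darolles, Florens and Gouriéroux (2004) and Gobet, Hoffmann and Reiss (2004). There one perturbs an isolated eigenvalue of the true operator, whereas our limiting eigenvalues are created by the sample. Granger and Hallman (1991) applied optimal nonparametric transformations to integrated series, and Park and Phillips (2001) give limit theory for parametric nonlinear transformations. We know of no earlier limit law for the spectrum of a nonparametric transition estimate under null recurrence.

Section 2 explains the form of the answer. Section 3 contains the facts needed about the chain, and Section 4 contains two inequalities for the graph which smoothing induces on the observations. The main theorems are in Section 5 and examples in Section 6. Three standard tools are stated in the Appendix.

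## 2. The problem and an informal argument.

Given observations $X_0,\dots,X_n$ and a kernel $K$, put

$$\kappa_t(x)=\frac1hK\Big(\frac{X_t-x}{h}\Big),\qquad \hat p(x)=\frac1n\sum_{t<n}\kappa_t(x).$$

The usual estimator of the transition density [cf. Roussas (1969)] is $\sum_{t<n}\kappa_t(x)\kappa_{t+1}(y)/\{n\hat p(x)\}$. It is the conditional mean estimator of Karlsen and Tjøstheim [(2001), (5.2)] applied to a kernel centered at $y$. It defines the operator

$$\widehat Q\xi(x)=\frac{\sum_{t<n}\kappa_t(x)\,\xi_{t+1}}{\sum_{t<n}\kappa_t(x)},\qquad \xi_t=\int\kappa_t(y)\xi(y)\,dy,\tag{2.1}$$

on bounded functions on $\{\hat p>0\}$, extended by zero elsewhere. This operator has finite rank. We list its eigenvalues $\hat\lambda_0,\hat\lambda_1,\dots$ by decreasing modulus and with algebraic multiplicity. They may be complex.

The rest of this section is heuristic. Suppose that $X_{[nt]}/\sqrt n$ is close to a diffusion $Z_t$ with $Z_0=0$, unit diffusion coefficient and occupation density $L$ on the time interval $[0,1]$. Suppose also that $\widehat Q$ has a smooth eigenfunction $u(x/\sqrt n)$ with eigenvalue $1-\Lambda/n$. Integrating the eigenvalue equation against $v(x/\sqrt n)\hat p(x)$ suggests that

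$$-\int_0^1v(Z_t)\,du(Z_t)=\Lambda\int_0^1u(Z_t)v(Z_t)\,dt\quad\text{for all }v.\tag{2.2}$$

By Itô's formula this reads

$$\frac12\int u'v'L\,dx-\int_0^{Z_1}u'v\,dx=\Lambda\int uvL\,dx.\tag{2.3}$$

The second term on the left is removed by the integrating factor

$$\rho(x)=\exp\Big\{2\int_{[0,x]\cap[0,Z_1]}\frac{dy}{L(y)}\Big\},\qquad m=\rho L,\tag{2.4}$$

where $[0,x]$ denotes the unoriented segment between $0$ and $x$. We arrive at the Neumann problem $-(mu')'=2\Lambda mu$.

The weak point is the smoothness of the eigenfunctions. Near the extremes of the sample the smoothing windows are almost empty, and $\widehat Q$ bears no resemblance to the true transition operator. If some group of observations there could hold the fitted chain for $n$ steps, it would produce a leading eigenvalue unrelated to (2.3). Much of our work goes into excluding this. We use a split chain for the purpose, not to cut the path into cycles, but to make the fine positions of a fixed fraction of the observations conditionally independent.

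## 3. The chain and its occupation times.

### 3.1. *Conditions and the scaling limit.*

Let $\{X_t\}$ be a Markov chain on $E=\mathbb R$ or $E=[0,\infty)$ with transition operator $P$ and fixed initial value $x_0$. Write $\Delta_t=X_{t+1}-X_t$, $\mu(x)=\mathbf E_x\Delta_0$ and $\mu_2(x)=\mathbf E_x\Delta_0^2$. Two conditions are assumed throughout.

**A₁.** There is a transition density $p$ and a constant $c_0\in(0,1]$ such that

$$c_01(|y-x|\le c_0)\le p(x,y)\le c_0^{-1}e^{-c_0(y-x)^2},\qquad x,y\in E.$$

**A₂.** $\mu_2(x)\to\sigma^2$ as $|x|\to\infty$, and one of the following holds:

(a) $E=\mathbb R$ and $\mu\equiv0$, in which case we put $\beta=1/2$;

(b) $E=[0,\infty)$ and $2x\mu(x)\to(1-2\beta)\sigma^2$ as $x\to\infty$, where $0<\beta<1$.

The number $\beta$ is the critical moment exponent of the return times [Aspandiiarov, Iasnogorodski and Menshikov (1996)]. For exact tails under additional conditions see Denisov, Korshunov and Wachtel (2016). Neither result is used below.

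We rescale so that $\sigma=1$, and we write $a=\sqrt n$. The letters $c,C$ denote positive constants not depending on $n$, and $\Gamma_n\ge1$ denotes a sequence which is bounded in probability. All of them may change from line to line. In proving a bound involving $\Gamma_n$ we may discard events of arbitrarily small probability and treat earlier $\Gamma_n$'s as constants.

Let $\{Z_t,0\le t\le1\}$ start at zero. In case (a) it is a Brownian motion, and in case (b) a reflecting Bessel process of dimension $2-2\beta$. Let $U=(\min Z,\max Z)$, and let $L$ be the occupation density of $Z$ with respect to Lebesgue measure. Almost surely:

- $Z_1\in U\setminus\{0\}$;
- $L$ is continuous on the interior $E^\circ$ of $E$ and positive on $U$;
- $1/L$ is integrable between $0$ and $Z_1$.

These facts are classical for Brownian motion. They carry over to case (b), where $Z$ is locally equivalent to Brownian motion away from zero and $Z^{2\beta}$ is a time-changed reflecting Brownian motion. In particular, $x^{2\beta-1}L(x)$ is proportional to a Brownian local time at level $x^{2\beta}$ [cf. Revuz and Yor (1999), Chapters VI and XI].

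The second part of the first lemma goes back to Lamperti (1962).

**LEMMA 3.1.** *For $2\beta<q<2$,*

$$\mathbf E\sum_{t<n}(1+|X_t|)^{q-2}\le Ca^q.\tag{3.1}$$

*Moreover, $X_{[n\cdot]}/a$ converges in distribution to $Z$ in the uniform norm.*

PROOF. Since $2x\mu+\mu_2$ is bounded, $\mathbf EX_n^2\le Cn$. For $q>0$, a Taylor expansion and the upper bound in A₁ give

$$\mathbf E_x|X_1|^q-|x|^q=\tfrac q2|x|^{q-2}\{q-2\beta+o(1)\},\qquad|x|\to\infty.\tag{3.2}$$

Let $2\beta<q<2$ and take $x_1$ large. The function $(|x|\vee x_1)^q$ has nonnegative drift everywhere, and drift at least $c|x|^{q-2}$ when $|x|\ge x_1$. This bounds the terms of (3.1) with $|X_t|\ge x_1$. From any $|x|<x_1$ the chain is in $[x_1,x_1+1]$ after a fixed number of steps with probability bounded below, which takes care of the other terms.

By (3.1), the time spent in any compact set is $o_P(n)$. In case (a) the martingale functional limit theorem now applies. In case (b) the increments of $X_t^2/n$ have conditional mean $(2x\mu+\mu_2)/n$ and conditional variance $\{4x^2\mu_2+O(1+x)\}/n^2$ at $X_t=x$. Their largest absolute value before $X_t^2/n$ leaves a bounded set tends to zero in $L^2$. Theorem 7.4.1 of Ethier and Kurtz (1986) gives convergence to the unique solution of $dS=(2-2\beta)\,dt+2|S|^{1/2}dW$, $S_0=0$, which is $Z^2$. □

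### 3.2. *A split chain with free observations.*

Put $r=c_0/2$ and divide $E$ into *cells* $I_j=[jr,(j+1)r)$. Let $\nu_j$ be the uniform law on $I_j\cup I_{j+1}$, and let $\theta=c_0r$. Then $P(x,\cdot)\ge\theta\nu_j$ for $x\in I_j$. As in Nummelin (1984), introduce independent variables $Y_t\in\{0,1\}$ with mean $\theta$. Given $X_t\in I_j$, draw $X_{t+1}$ from $\nu_j$ if $Y_t=1$ and from the residual kernel otherwise. Let $\mathscr F_t=\sigma(X_0,\dots,X_t,Y_0,\dots,Y_{t-1})$.

Call a time $1\le t<n$ *free* if $Y_{t-1}=Y_t=1$. Let $\mathscr G$ be generated by all the $Y_t$, the cells of all the observations, and the observations at times which are not free. The joint density of the split chain depends on a free observation only through its cell. Hence, *given $\mathscr G$, the free observations are independent and uniform on their cells.*

Let $N_j$ be the number of $t<n$ with $X_t\in I_j$, and let $f_j$ be the number of these which are free. A pair of free times $(t,t+1)$ with $X_t\in I_j$ is a *link* if $X_{t+1}\in I_{j+1}$ and a *loop* if $X_{t+1}\in I_j$. Their numbers are $F_j$ and $F_j'$. All these counts are $\mathscr G$-measurable. With $g(x)=e^{-c_0x^2/2}$, put $G_j=\sum_{t<n}g(X_t-jr)$.

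Finally, let $z_t(y)=|X_{t+1}-y|$ if $1(X_t\ge y)\ne1(X_{t+1}\ge y)$, and let $z_t(y)=0$ otherwise. Put $\ell(y)=2\sum_{t<n}z_t(y)$ and $\ell_j=\ell(jr)$. Telescoping gives the discrete Tanaka formula

$$\tfrac12\ell(y)=(X_n-y)^+-(X_0-y)^+-\sum_{t<n}1(X_t\ge y)\Delta_t.\tag{3.3}$$

**LEMMA 3.2.** *With probability tending to one, $\max_{t<n}|\Delta_t|\le\log n$, and for every $j$ the numbers*

$$N_j,\quad N_{j+1},\quad f_j,\quad F_j,\quad F'_j,\quad G_j,\quad \ell_j,$$

*each increased by $\log n$, are within a constant factor of one another. In case (b), $\ell_0$ is omitted.*

PROOF. The first assertion follows from A₁, and it allows us to restrict attention to $|j|\le n^2$. If $\chi_t\ge0$ is $\mathscr F_{t+1}$-measurable, exponential supermartingales show that each of the inequalities

$$\sum\mathbf E(1-e^{-\chi_t}\mid\mathscr F_t)-z\le\sum\chi_t\le\sum\mathbf E(e^{\chi_t}-1\mid\mathscr F_t)+z\tag{3.4}$$

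fails with probability at most $e^{-z}$. We take $z=3\log n$.

Given $X_s\in I_j$ with $s\le n-3$, the pair $(s+1,s+2)$ is a link from $I_j$ with probability $\theta^3/4$, and a loop in $I_j$ with the same probability. Applying (3.4) to each residue class of $s$ modulo 3 gives $F_j,F_j'\ge cN_j-C\log n$. Trivially $F_j,F'_j\le f_j\le N_j$ and $F_j\le N_{j+1}$.

From any cell the chain jumps into the left half of the preceding cell with probability at least $c$. Hence $N_j\ge cN_{j+1}-C\log n$ and $\ell_j\ge cN_j-C\log n$.

By iteration, $N_i+\log n\le C^{|i-j|}(N_j+\log n)$, so that $cN_j\le G_j\le C(N_j+\log n)$. Lastly, $\mathbf E(e^{z_t(y)}-1\mid\mathscr F_t)\le Cg(X_t-y)$, and (3.4) gives $\ell_j\le C(G_j+\log n)$. □

### 3.3. *Local time.*

Let $\psi(d)=\log(e+a/d)$. A *window* is an interval $W\subset E^\circ$ with endpoints in $r\mathbb Z$ and length $d\in[r,a]$. Maxima and minima of $\ell_j$ or $N_j$ over $W$ refer to the indices with $jr\in W$.

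**LEMMA 3.3.** *With probability tending to one, every window satisfies*

$$\max_W\ell_j-\min_W\ell_j\le\Gamma_n\{d\psi(d)\ell_W\}^{1/2}+Cd\,\ell_W\sup_W|\mu|,\tag{3.5}$$

*where $\ell_W=\max_W\ell_j+d+\log n$. Consequently, there is a constant $c_2$ such that every window with $d\sup_W|\mu|\le c_2$ satisfies*

$$\max_WN_j\le\Gamma_n\Big\{\min_WN_j+d\psi(d)+\log n\Big\}.\tag{3.6}$$

PROOF. For an interval $J$, let $N(J)$ be the number of $t<n$ with $X_t\in J$, and let $M(J)=\sum_{t<n}1(X_t\in J)\{\Delta_t-\mu(X_t)\}$. The increments are uniformly sub-Gaussian, so for $\tau,z>0$,

$$\mathbf P\{|M(J)|>C\tau N(J)+z/\tau\}\le2e^{-z}.$$

We may assume that the path stays in $[-Ca,Ca]$. This set meets $O(a/d)$ dyadic intervals $J=[id,(i+1)d)$ of each length $d=2^lr\le a$. For each of them use $z=z_0\psi(d)$ and the values $\tau=z^{1/2}/(2^sd)$, $0\le s\le\lceil\log_2(a/d)\rceil$. The total failure probability is at most $C\sum_d(a/d)\psi(d)e^{-z_0\psi(d)}$, which is small for large $z_0$, uniformly in $n$. Choosing the least $s$ with $(2^sd)^2\ge N(J)$, we obtain

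$$|M(J)|\le\Gamma_n\big[\psi(|J|)\{N(J)+|J|^2\}\big]^{1/2}$$

for all these intervals.

If $J\subset W$ is a union of cells, then $N(J)+|J|^2\le C|J|\ell_W$ by Lemma 3.2. An interval $[ir,jr)\subset W$ is a disjoint union of dyadic intervals, at most two of each length. Summing over the lengths and using (3.3) gives (3.5). For small $c_2$ the right-hand side of (3.5) is at most $\ell_W/2+\Gamma_n^2d\psi(d)$, and (3.6) follows by Lemma 3.2. □

The next lemma is of a familiar type [cf. Duffy (2016) for linear processes].

**LEMMA 3.4.** *Let $L_n(x)=\ell_{[ax/r]}/a$. Then $(X_{[n\cdot]}/a,L_n)$ converges in distribution to $(Z,L)$, the second component locally uniformly on $E^\circ$.*

PROOF. Let $W\subset E^\circ$ be a compact interval. On $aW$ we have $|\mu|\le C/a$. Cover $aW$ by a bounded number of windows of length about $ca$. Each contains a cell with $N_j\le Ca$, so (3.6) gives $\sup_WL_n=O_P(1)$. Then (3.5) gives asymptotic equicontinuity.

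It remains to identify the limit. For $y\in I_j\cap aW$, (3.3) gives

$$\mathbf E|\ell(y)-\ell_j|\le C\{1+(\mathbf EN_j)^{1/2}+\mathbf EN_j/a\}.$$

The sum of these bounds over $j$ is $O(a^{3/2})=o(n)$. Also $2\int z_t(y)\,dy=\Delta_t^2$. For smooth $\varphi$ supported in $W$ it follows that

$$\int\varphi L_n\,dx=\frac1n\sum_{t<n}\varphi(X_t/a)\Delta_t^2+o_P(1)=\frac1n\sum_{t<n}\varphi(X_t/a)+o_P(1).$$

Thus every limit point of $L_n$ is the occupation density of $Z$. □

### 3.4. *The ends of the sample range.*

Put

$$T_j=\min\Big\{\sum_{i\le j}N_i,\ \sum_{i\ge j}N_i\Big\}.$$

We show that a rarely visited cell cannot have many observations on both sides of it.

**LEMMA 3.5.** *For each $\eta\in(0,1)$, simultaneously for all $j$,*

$$T_j\le\Gamma_n\,n\{(N_j+n^\eta)/a\}^{2-\eta}.\tag{3.7}$$

PROOF. The bound is trivial outside the sample range, and also when $N_j\ge ca$. By Lemmas 3.2 and 3.4 and the positivity of $L$, it is therefore enough to treat the cells within $\delta a$ of an end of the range, for some $\delta>0$.

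*Part 1. An escape estimate.* In case (a) let $s(y)=\pm y$. In case (b) let $s(y)=y^{q'}$ with $0<q'<2\beta$, or $s(y)=-y^2$. Then $Ps\le s$, in case (b) on a half line $[x_1,\infty)$ with $x_1\ge1$, by (3.2). Fix $x$, with $x\ge x_1$ in case (b), and put $S=(s-s(x))^+$.

We have $|s(y)-s(x)|\le C|s'(x)|(1+|y-x|)^2$. Taking the positive part affects the drift only through jumps across $x$. Hence

$$PS(y)\le S(y)+C|s'(x)|\,g(y-x),$$

where we require $y\ge x_1$ if $s(y)=-y^2$. Start the chain in $\{S=0\}$. By optional stopping, the probability that it reaches $\{S\ge\Sigma\}$ while $\sum g(X_t-x)$ is still at most $k$ is bounded by

$$C|s'(x)|(k+1)/\Sigma.\tag{3.8}$$

For $s(y)=-y^2$ we use this only when $\{S<\Sigma\}\subset[x_1,\infty)$.

*Part 2. The maximum.* Let $X^*=\max_{t\le n}X_t$. Taking $\delta$ small and $C_0$ large, we may assume that

$$\max(X_n,0)+4\delta a\le X^*\le C_0a.$$

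Let $k$ run through the numbers $2^{-i}a$ in $[n^\eta,\delta'a]$, where $\delta'$ is small. For each $k$ take a grid in $r\mathbb Z\cap[2\delta a,C_0a]$ with spacing $d\asymp k/\psi(k)$. It has $O(a\psi(k)/k)$ points, and $d\psi(d)\le Ck$.

Suppose that $X^*-\delta a\le jr\le X^*$ and $N_j\le k$. Let $x=lr$ be the last grid point not exceeding $jr$. By (3.6) and Lemma 3.2, $G_l\le C_1k$. If also $X^*\ge x+D$, then the chain has climbed above $x+D$ and afterward fallen below $x-\delta a$, accumulating at most $C_1k$ in the sum $\sum g(X_t-x)$.

For a fixed grid point and $D\le C_0a$, two applications of (3.8) and the strong Markov property bound the probability of this by $C(k/D)(k/a)$. Take $D=C_2k\psi(k)^3$; values $D>C_0a$ need no bound. Summing over the grid and over $k$ gives at most $CC_2^{-1}\sum_k\psi(k)^{-2}\le C/C_2$, which is small for large $C_2$.

We may thus assume that $X^*-jr\le D$, where $k$ is the least value with $k\ge N_j+n^\eta$. If there is no such value, or if $D\ge ca$, then $N_j\ge c'a$ and there is nothing to prove. Otherwise, apply (3.6) to a window of length about $D$ starting at $jr$. This gives

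$$T_j\le CD\{k+D\psi(D)\}\le Ck^2\psi(k)^7\le Cn(k/a)^{2-\eta}.$$

The minimum in case (a) is treated in the same way.

*Part 3. The origin in case (b).* Choose $q\in(2\beta,2)$ and $q'$ with $q/2<q'<2\beta$. We may assume that $X^*\ge\delta_1a$, and we take $\delta<\delta_1/4$. Choose grid points $x=lr$ running from a large constant up to about $\delta a$, with successive ratios between $1+c/2$ and $1+c$. Here $c$ is so small that (3.6) applies between successive points.

By (3.8), the probability that $X^*\ge\delta_1a$ and $G_l\le x(a/x)^{q/2}$ is at most $C(x/a)^{q'-q/2}$. The sum over the grid is small when $\delta$ is small. Outside these events, (3.6) gives

$$x(a/x)^{q/2}\le C\{N_j+x\psi(x)+\log n\}$$

for $jr$ between $x$ and the next grid point. For small $\delta$ the term $x\psi(x)$ can be absorbed on the left. By (3.1),

$$T_j\le Cx^{2-q}a^q\le C(N_j+\log n)^2.$$

Lemma 3.2 extends this to the boundedly many cells below the first grid point. Since $T_j\le n$, (3.7) follows. □

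## 4. Inequalities with a smoothing parameter.

From now on we also assume the following.

**B₁.** $K$ is a bounded probability density which vanishes outside $[-1,1]$, and $K\ge c_1$ on $[-c_1,c_1]$ for some $c_1>0$.

**B₂.** The bandwidth is nonrandom, $h\to0$, and $h\ge n^{-1/2+\varepsilon}$ for some $\varepsilon>0$.

Divide each cell into $k=\lceil r/(c_1h)\rceil$ equal *bins*, and let $b(t)$ be the bin containing $X_t$. A cell is *dense* if $N_jh\ge\log^2n$ and *sparse* otherwise. For complex numbers $u_t$, $w_b$ and $\vartheta$ with $|\vartheta|=1$, define

$$\mathscr D_\vartheta(u,w)=\sum_{t<n-1}|u_{t+1}-\vartheta u_t|^2+\sum_{t<n}|u_t-w_{b(t)}|^2.$$

Let $w^j$ be the mean of $w_b$ over the bins of $I_j$. The factor $\vartheta$ will serve to exclude eigenvalues near other points of the unit circle.

**LEMMA 4.1.** *With probability tending to one, each bin of each dense cell $I_j$ contains between $cN_jh$ and $CN_jh$ free observations, and for all $u,w,\vartheta$,*

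$$\begin{aligned}\sum_{j\ \mathrm{dense}}\Big\{&N_jh\sum_{b\subset I_j}|w_b-w^j|^2+N_j|w^{j+1}-\vartheta w^j|^2\\&+\sum_{t\ \mathrm{free},\,X_t\in I_j}|u_t-w^j|^2+N_j|1-\vartheta|^2|w^j|^2\Big\}\le C\mathscr D_\vartheta(u,w).\end{aligned}\tag{4.1}$$

PROOF. Condition on $\mathscr G$. There are at most $n$ dense cells, and by Lemma 3.2 we may assume $f_j\asymp F_j\asymp F'_j\asymp N_j$ in each of them. The first assertion follows from the binomial Chernoff bound.

The links from $I_j$ form $F_j$ independent uniform edges between the $k$ bins of $I_j$ and the $k$ bins of $I_{j+1}$. The Laplacian matrix of one edge has norm 2. On the orthogonal complement of the constants, its expectation has all eigenvalues at least $1/k$. By Theorem A.1, outside an event of probability $2k\exp(-c\log^2n)$,

$$\sum_{\text{links}}|\tilde w_{b(t+1)}-\tilde w_{b(t)}|^2\ge\frac{F_j}{2k}\sum_{b\subset I_j\cup I_{j+1}}|\tilde w_b-\operatorname{mean}\tilde w|^2$$

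for all $\tilde w$. Take $\tilde w=\vartheta w$ on $I_j$ and $\tilde w=w$ on $I_{j+1}$. The right-hand side then dominates a multiple of the first two terms in (4.1). By the triangle inequality, the left-hand sides add up to at most $C\mathscr D_\vartheta(u,w)$.

For the third term, write $u_t-w^j=(u_t-w_{b(t)})+(w_{b(t)}-w^j)$ and use the upper bound on the bin counts. For the fourth, sum over the loops in $I_j$ the squares of

$$(1-\vartheta)w^j=(u_{t+1}-\vartheta u_t)-(u_{t+1}-w^j)+\vartheta(u_t-w^j).\qquad\square$$

The next inequality also covers the sparse cells. Put $\mathscr D(u)=\min_w\mathscr D_1(u,w)$, fix $\eta=\min(\varepsilon/2,1/12)$, and let

$$\Phi(s)=\frac sa\min\{(n/s)^{1/3},n^\eta\}.$$

The function $\Phi$ is increasing and $\Phi(s)/s$ is nonincreasing, so $\Phi$ is subadditive.

**LEMMA 4.2.** *Simultaneously for all $B\subset\{0,\dots,n-1\}$ with $|B|\le n/\Gamma_n$,*

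$$\Phi(|B|)\le\Gamma_n\mathscr D(1_B).\tag{4.2}$$

PROOF. Let $B$ be nonempty with $|B|\le cn$. Let $\partial B\ge1$ be the number of $t<n-1$ with $1_B(t)\ne1_B(t+1)$. Let $f_j(B)$ count the free times $t\in B$ with $X_t\in I_j$, and put $\underline f_j=\min\{f_j(B),f_j(B^c)\}$.

*Part 1. Mixed bins.* Call a bin mixed if it contains free observations from both $B$ and $B^c$. Let $\mathcal M$ be the number of mixed bins in sparse cells. Then $\mathscr D(1_B)\ge\partial B+\mathcal M/2$.

Given $\mathscr G$, a bin of $I_j$ is mixed with probability at least

$$\tfrac14\min\{1,f_j(B)/k\}\min\{1,f_j(B^c)/k\}.$$

In a sparse cell $f_j\le Ck\log^2n$. Hence

$$\mathbf E(\mathcal M\mid\mathscr G)\ge ch(\log n)^{-4}\sum_{j\ \mathrm{sparse}}f_j(B)f_j(B^c).$$

By Theorem A.2, the inequality $\mathcal M\ge\frac12\mathbf E(\mathcal M\mid\mathscr G)-3\,\partial B\log n$ fails with probability at most $n^{-3\partial B}$. At most $2n^i$ sets have $\partial B=i$, so with probability tending to one it holds for all $B$. Consequently,

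$$\mathscr D(1_B)\ge ch(\log n)^{-5}\sum_{j\ \mathrm{sparse}}f_j\,\underline f_j.\tag{4.3}$$

*Part 2. Reductions.* If $\partial B\ge n^\eta|B|/a$, then (4.2) holds. Assume the contrary. Then $|B|>n^{1/2-\eta}$ and $\partial B\log n=o(|B|)$. By (3.4), applied separately to even and odd times, with probability tending to one every time interval of length $s$ contains at least $cs-C\log n$ free times. Thus $B$ contains at least $c|B|$ free times.

The set $\mathscr J=\{j:T_j>n^{1/4}\}$ is an interval of integers. The other cells hold at most $2n^{1/4}$ observations, so

$$\sum_{j\in\mathscr J}f_j(B)\ge c|B|.\tag{4.4}$$

Since $5\eta/2<1/4$, (3.7) forces $N_j\ge n^\eta$ on $\mathscr J$. Therefore on $\mathscr J$ we have $N_j\asymp N_{j+1}\asymp f_j\asymp F_j$ and $T_j\le Cn(N_j/a)^{2-\eta}$.

Put $\alpha_j=1$ for dense cells and $\alpha_j=hN_j(\log n)^{-5}$ for sparse cells. For $j\in\mathscr J$,

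$$n^\eta/a\le\alpha_j\le1,\qquad\alpha_jN_j\ge c\,\Phi(T_j).\tag{4.5}$$

For a dense cell the last inequality follows from $N_j\ge ca(T_j/n)^{2/3}$. For a sparse cell it follows from $N_j^2\ge cT_jn^{-\eta/2}$ and $h\ge n^{2\eta}/a$. By (4.3) and the third term of (4.1),

$$\mathscr D(1_B)\ge c\Big\{\partial B+\sum_{j\in\mathscr J}\alpha_j\underline f_j\Big\}.\tag{4.6}$$

*Part 3. Coloring the cells.* Call $j\in\mathscr J$ black if $f_j(B)>f_j/2$ and white otherwise. In a white cell $\underline f_j=f_j(B)$, so (4.5) and (4.6) give

$$\mathscr D(1_B)\ge c\,\Phi\Big(\sum_{j\ \mathrm{white}}f_j(B)\Big).\tag{4.7}$$

The black cells hold at most $C|B|\le n/4$ observations. Consider a maximal run of black cells, holding $s$ observations. At least $3n/8$ observations lie on one side of it, say the right; the other case is symmetric. If $j$ is the last cell of the run, then $j+1\in\mathscr J$ is white and $T_j,T_{j+1}\ge s$.

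Every link from $I_j$ either has an endpoint in the minority of its cell or contributes to $\partial B$. If $\partial_j$ links do the latter, then $F_j\le\underline f_j+\underline f_{j+1}+\partial_j$. By (4.5),

$$\alpha_j\underline f_j+\alpha_{j+1}\underline f_{j+1}+\partial_j\ge\min(\alpha_j,\alpha_{j+1})F_j\ge c\,\Phi(s).$$

Sum over the runs, noting that each term is used at most twice. By (4.6) and subadditivity, $\mathscr D(1_B)\ge c\,\Phi(\sum_{j\ \mathrm{black}}N_j)$. Together with (4.4) and (4.7), this proves (4.2). □

We pass from sets to functions by Cheeger's argument [cf. Lawler and Sokal (1988)].

**COROLLARY 4.1.** *With $\Gamma_n$ as in Lemma 4.2, if $n^{-1}\sum_{t<n}|u_t|^2\le1$ and $y\ge\Gamma_n^{1/2}$, then*

$$\frac1n\sum_{t<n}\{(|u_t|-y)^+\}^2\le6\Gamma_n^2\,(y^{-4/3}+n^{-2\eta})\,\mathscr D(u).$$

PROOF. We can write $\mathscr D(u)=\sum_{s<t}c_{st}|u_s-u_t|^2$ with symmetric weights $c_{st}\ge0$ satisfying $\sum_sc_{st}\le3$. Let $\tilde u=(|u|-y)^+$, so that $\mathscr D(\tilde u)\le\mathscr D(u)$. The level sets of $\tilde u^2$ have at most $n/y^2$ elements. Integrating (4.2) over them gives

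$$\frac{\min(y^{2/3},n^\eta)}{a\Gamma_n}\sum\tilde u_t^2\le\sum_{s<t}c_{st}|\tilde u_s^2-\tilde u_t^2|\le\Big\{6\mathscr D(u)\sum\tilde u_t^2\Big\}^{1/2}.\qquad\square$$

## 5. Asymptotics for the eigenvalues and the invariant density.

We first define the limiting operator. Let $\rho$ and $m$ be given by (2.4). The function $\rho$ is bounded and at least one. Let $H=L^2(U,L\,dx)$, and let $\mathscr V$ be the space of locally absolutely continuous $u\in H$ with $\int|u'|^2L<\infty$, with its natural norm. Define

$$\mathscr A u=-\frac{(mu')'}{2m}\tag{5.1}$$

as the nonnegative self-adjoint operator in $L^2(U,m\,dx)$ associated with the closed form $\frac12\int|u'|^2m$ on $\mathscr V$. Put

$$\mathscr B(u,v)=\frac12\int u'\bar v'L\,dx-\int_0^{Z_1}u'\bar v\,dx.$$

Since $1/L$ is integrable between $0$ and $Z_1$, functions in $\mathscr V$ are bounded there. It follows that $\mathscr B$ is continuous on $\mathscr V$ and that multiplication by $\rho$ is a bijection of $\mathscr V$. Differentiating (2.4) gives $\mathscr B(u,\rho v)=\frac12\int u'\bar v'm$. Hence $\mathscr Au=f$ if and only if $u\in\mathscr V$ and $\mathscr B(u,v)=\langle f,v\rangle_H$ for all $v\in\mathscr V$.

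A *test function* is a smooth real $\phi$ whose derivative has compact support in $U$. Test functions span a dense subspace of $\mathscr V$. To see this, truncate the values of $u$, make it constant near each end of $U$, and mollify.

The rest of the argument is pathwise, and we need one more random quantity. Let

$$M_j(x)=\sum_{t<n}1(X_t\in I_j)\kappa_t(x)\{\Delta_t-\mu(X_t)\}.$$

By orthogonality of martingale differences,

$$\sum_j\int M_j^2\,dx\le\Gamma_n\,n/h.\tag{5.2}$$

By tightness and Skorokhod's representation, every subsequence has a further subsequence along which the samples can be realized on one probability space with the following almost sure properties. The convergence in Lemma 3.4 holds, all the $\Gamma_n$ are eventually bounded, and the assertions of Lemmas 3.2 and 4.1 hold eventually. It is enough to prove almost sure convergence in this realization. We therefore fix an outcome, take $n$ large, and allow constants to depend on the outcome.

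For a compact interval $W\subset U$, all cells meeting $aW$ have $N_j\asymp a$ and are dense, and all their bins are occupied. Since $Z_1\in U$, it follows that $\hat p$ is bounded below on the support of $\kappa_n$. Thus $\widehat Q$ is a Markov operator, and it is bounded on $H_n=L^2(\hat p\,dx)$.

We embed $H_n$ and $H$ isometrically in $\mathscr H=L^2([0,1)\times\mathbb R,\,dt\,K(z)dz)$ by

$$\xi\mapsto\xi(X_{[nt]}-hz),\qquad u\mapsto u(Z_t).$$

Put $\mathscr A_n=n(I-\widehat Q)$ and $\mathscr B_n(\xi,\zeta)=\langle\mathscr A_n\xi,\zeta\rangle$. With $\operatorname{var}_t\xi=\int\kappa_t|\xi-\xi_t|^2$, define

$$\mathscr E_\vartheta(\xi)=\sum_{t<n}\big\{\operatorname{var}_t\xi+\tfrac12|\xi_{t+1}-\vartheta\xi_t|^2\big\},\qquad\mathscr E=\mathscr E_1.$$

We have $n\|\xi\|^2=\sum_{t<n}(\operatorname{var}_t\xi+|\xi_t|^2)$ and $n\langle\widehat Q\xi,\xi\rangle=\sum_{t<n}\xi_{t+1}\bar\xi_t$. Therefore

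$$n\big\{\|\xi\|^2-\operatorname{Re}\bar\vartheta\langle\widehat Q\xi,\xi\rangle\big\}=\mathscr E_\vartheta(\xi)+\tfrac12|\xi_0|^2-\tfrac12|\xi_n|^2.\tag{5.3}$$

Let $u_t=\xi_t$. Let $w_b$ be the Lebesgue average of $\xi$ over $b$ if $b$ is occupied, and zero otherwise. By B₁, $\kappa_t\ge c/|b|$ on $b=b(t)$, so

$$|\xi_t-w_b|^2+|b|^{-1}\int_b|\xi-w_b|^2\le C\operatorname{var}_t\xi.$$

Hence $\mathscr D_\vartheta(u,w)\le C\mathscr E_\vartheta(\xi)$. Writing $\xi^j$ for $w^j$ and using the lower bound on the bin counts, Lemma 4.1 yields

$$\sum_{j\ \mathrm{dense}}N_j\Big\{\int_{I_j}|\xi-\xi^j|^2+|\xi^{j+1}-\vartheta\xi^j|^2+|1-\vartheta|^2|\xi^j|^2\Big\}\le C\mathscr E_\vartheta(\xi).\tag{5.4}$$

Let $\xi^\circ$ be the step function equal to $\xi^j$ on $I_j$.

**LEMMA 5.1.** (a) *There is an $\omega>0$ such that, for all large $n$ and all $\xi\in H_n$,*

$$\operatorname{Re}\mathscr B_n(\xi,\xi)+\omega\|\xi\|^2\ge\tfrac12\mathscr E(\xi)+\|\xi\|^2,\qquad|\xi_n|^2\le\mathscr E(\xi)+2\omega\|\xi\|^2.\tag{5.5}$$

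(b) *Let $\zeta=\zeta^{(n)}\in H_n$ be such that $\|\zeta\|^2+\mathscr E(\zeta)$ is bounded. Then there is a $v\in\mathscr V$ such that, along a subsequence, $\zeta\to v$ in $\mathscr H$ and $\zeta^\circ(a\,\cdot)\to v$ locally uniformly on $U$.*

PROOF. Fix a compact interval $W\subset U$. By (5.4), summing over the cells which meet $aW$,

$$\sum_j\Big\{|\xi^j-\xi^{j-1}|^2+\int_{I_{j-1}\cup I_j\cup I_{j+1}}|\xi-\xi^j|^2\Big\}\le C_W\mathscr E(\xi)/a.\tag{5.6}$$

Let $x,y\in W$, and let $t\le n$ be such that $X_t$ lies in one of these cells. Since $\kappa_t\le C/h$, (5.6) and the Cauchy–Schwarz inequality give

$$|\xi_t-\xi^\circ(X_t)|^2\le\frac{C_W\mathscr E(\xi)}{ah},\qquad|\xi^\circ(ax)-\xi^\circ(ay)|^2\le C_W\Big(|x-y|+\frac1a\Big)\mathscr E(\xi).\tag{5.7}$$

For (a), take $W$ to be a neighborhood of $Z_1$. At least $c\delta n$ times $t<n$ have $|X_t-X_n|\le\delta a$. Comparing $\xi_n$ with these $\xi_t$ and averaging, we get

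$$|\xi_n|^2\le C\{\delta+(ah)^{-1}\}\mathscr E(\xi)+C\delta^{-1}\|\xi\|^2.$$

Choose $\delta$ small and use (5.3).

For (b), the bound on $\|\zeta\|$ and (5.7) show that $\zeta^\circ(a\,\cdot)$ is locally bounded and asymptotically equicontinuous. A subsequence converges locally uniformly to a continuous $v$. By Lemma 3.2 and (5.4),

$$\sum_{jr\in aW}\ell_j|\zeta^j-\zeta^{j-1}|^2\le C\mathscr E(\zeta)$$

for large $n$, with $C$ independent of $W$. Linear interpolation and weak lower semicontinuity show that $v$ is locally absolutely continuous with $\int_U|v'|^2L<\infty$.

By (5.7), $\zeta_{[nt]}\to v(Z_t)$ whenever $Z_t\in U$, hence for almost every $t$. By Corollary 4.1 the squares $|\zeta_{[nt]}|^2$ are uniformly integrable, so the convergence holds in $L^2(dt)$. Finally, the squared distance in $\mathscr H$ between $\zeta$ and $\zeta_{[n\cdot]}$ is $n^{-1}\sum\operatorname{var}_t\zeta$, which tends to zero. □

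**LEMMA 5.2.** *Along the subsequence in Lemma 5.1(b), $\mathscr B_n(\phi(\cdot/a),\zeta)\to\mathscr B(\phi,v)$ for every test function $\phi$.*

PROOF. We may take $\zeta$ real. Put $\tilde\phi(y)=\int K(z)\phi((y-hz)/a)\,dz$. Then $\tilde\phi'=O(1/a)$, $\tilde\phi''=O(1/n)$, and $a\tilde\phi'(a\,\cdot)\to\phi'$ uniformly. From (2.1),

$$\mathscr B_n(\phi(\cdot/a),\zeta)=\sum_{t<n}\int\kappa_t\{\phi(\cdot/a)-\tilde\phi(X_t)\}(\zeta-\zeta_t)-\sum_{t<n}\zeta_t\{\tilde\phi(X_{t+1})-\tilde\phi(X_t)\}.$$

The first sum is $O(h\,\mathscr E(\zeta)^{1/2})$ and tends to zero. Let $W\subset U$ be a compact interval containing the support of $\phi'$ in its interior. Since $|\Delta_t|\le\log n$, only times with $X_t\in aW$ contribute to the second sum. Below, $j$ runs over the cells meeting $aW$.

We first replace $\zeta_t$ by $\zeta^\circ(X_t)$. For $X_t\in I_j$ we have $\mu(X_t)=O(1/a)$, and hence

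$$\tilde\phi(X_{t+1})-\tilde\phi(X_t)=\tilde\phi'(jr)\{\Delta_t-\mu(X_t)\}+O(n^{-1}\log^2n).$$

By (5.7), the error of the replacement is

$$\sum_j\tilde\phi'(jr)\int(\zeta-\zeta^j)M_j\,dx+O\{(ah)^{-1/2}\log^2n\}.$$

By (5.2) and (5.6), the sum here is $O\{a^{-1}a^{-1/2}(n/h)^{1/2}\}=O\{(ah)^{-1/2}\}$. Both terms tend to zero by B₂.

Next put $d_j=\zeta^j-\zeta^{j-1}$. On $aW$ the function $\zeta^\circ$ is a constant plus $\sum_jd_j1_{[jr,\infty)}$, and $\sum_j|d_j|\le C$ by (5.6). Telescoping the function $\{\tilde\phi(x)-\tilde\phi(y)\}1(x\ge y)$ along the path gives

$$\sum_{t<n}1(X_t\ge y)\{\tilde\phi(X_{t+1})-\tilde\phi(X_t)\}=\int_{X_0}^{X_n}1(x\ge y)\tilde\phi'(x)\,dx-\tfrac12\ell(y)\{\tilde\phi'(y)+O(n^{-1}\log n)\}.$$

Consequently,

$$\mathscr B_n(\phi(\cdot/a),\zeta)=\frac12\sum_jd_j\,\tilde\phi'(jr)\,\ell_j-\int_{X_0}^{X_n}\zeta^\circ\tilde\phi'\,dx+o(1).$$

The measures $\sum_jd_j\delta_{jr/a}$ have bounded variation and converge vaguely to $v'\,dx$ on the interior of $W$. Since $L_n\to L$ uniformly near $W$, the right-hand side tends to $\mathscr B(\phi,v)$. □

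We can now prove the main results. They are stated for general $\sigma$.

**THEOREM 5.1.** *Assume* A₁, A₂, B₁ *and* B₂. *Almost surely the operator (5.1) has compact resolvent and simple eigenvalues $0=\Lambda_0<\Lambda_1<\cdots$. For each fixed $l$, with probability tending to one the eigenvalues $\hat\lambda_0,\dots,\hat\lambda_l$ of $\widehat Q$ are real and algebraically simple, and $\hat\lambda_0=1$. Moreover,*

$$\Big(\frac{X_{[n\cdot]}}{\sigma\sqrt n},\ n(1-\hat\lambda_1),\dots,n(1-\hat\lambda_l)\Big)\ \xrightarrow{d}\ (Z,\Lambda_1,\dots,\Lambda_l).\tag{5.8}$$

PROOF. We prove convergence of the resolvents, deduce the behavior of the eigenvalues near one, and then show that these are the eigenvalues of largest modulus.

*Part 1.* By (5.5), $R_n=(\omega+\mathscr A_n)^{-1}$ exists. Put $R=(\omega+\mathscr A)^{-1}$. Extend both to $\mathscr H$ by zero on the orthogonal complements of $H_n$ and $H$. We claim that, along any subsequence,

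$$f_n\to f\ \text{weakly}\quad\Longrightarrow\quad R_n^*f_n\to R^*f\ \text{in norm}.\tag{5.9}$$

The function $\zeta=R_n^*f_n$ satisfies

$$\mathscr B_n(\xi,\zeta)+\omega\langle\xi,\zeta\rangle=\langle\xi,f_n\rangle,\qquad\xi\in H_n.$$

Taking $\xi=\zeta$ and using (5.5), we see that Lemma 5.1(b) applies. Let $v$ be a limit point. Take $\xi=\phi(\cdot/a)$, which converges to $\phi$ in $\mathscr H$. Lemma 5.2 gives $\mathscr B(\phi,v)+\omega\langle\phi,v\rangle=\langle\phi,f\rangle$. By density this holds for all $\phi\in\mathscr V$. The choice $\phi=Ru$ with $u\in H$ gives $v=R^*f$, which proves (5.9).

Now let $f_i\to0$ weakly. By (5.9) we can choose $n_i\uparrow\infty$ with $\|R_{n_i}^*f_i-R^*f_i\|\le1/i$. Another application of (5.9) gives $R^*f_i\to0$. Thus $R$ is compact. It follows that $(R_n^*-R^*)f_n\to0$ for every weakly convergent sequence $f_n$, along any subsequence, and therefore

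$$\|R_n-R\|\to0.\tag{5.10}$$

*Part 2.* Let $u$ and $v$ be real eigenfunctions of $\mathscr A$ with the same eigenvalue. Their Wronskian $m(u'v-uv')$ is constant on $U$. Let $\phi$ be a test function increasing from 0 to 1. Test the equation for $u$ against $v\phi$, test that for $v$ against $u\phi$, and subtract. This gives $\int m(u'v-uv')\phi'=0$. The Wronskian therefore vanishes, and $u$ and $v$ are proportional. Since $\mathscr A$ is self-adjoint for an equivalent inner product, its eigenvalues are algebraically simple.

Let $z>0$ differ from all the $\Lambda_i$. By (5.10) and Theorem A.3, for large $n$ the eigenvalues of $\mathscr A_n$ of modulus at most $z$ are simple, correspond one to one to the $\Lambda_i<z$, and converge to them. They are real, because the spectrum of $\mathscr A_n$ is closed under conjugation. The first is zero, because $\widehat Q1=1$.

*Part 3.* It remains to show that if $\lambda=\lambda^{(n)}$ is an eigenvalue of $\widehat Q$ with $|\lambda|\ge1-z/n$, then $n|1-\lambda|$ is bounded. It suffices to find a bounded subsequence of any given subsequence. Write $\lambda=\vartheta|\lambda|$, and choose $\zeta$ with $\|\zeta\|=1$ and $\widehat Q^*\zeta=\bar\lambda\zeta$.

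By positivity, $\langle\widehat Q|\zeta|,|\zeta|\rangle\ge|\lambda|$, so $\mathscr B_n(|\zeta|,|\zeta|)\le z$. By (5.5), both $\mathscr E(|\zeta|)$ and $|\zeta_n|\le\int\kappa_n|\zeta|$ are bounded. Then (5.3) shows that $\mathscr E_\vartheta(\zeta)$ is bounded.

By Lemma 5.1(b), $|\zeta|$ has a limit of norm one along a subsequence. Hence $\sum_{j\ \mathrm{dense}}N_j(|\zeta|^j)^2\ge cn$. Since $|\zeta|^j\le|\zeta^j|+C(\int_{I_j}|\zeta-\zeta^j|^2)^{1/2}$, the first term of (5.4) gives $\sum_{j\ \mathrm{dense}}N_j|\zeta^j|^2\ge cn$. The last term of (5.4) now gives $|1-\vartheta|^2\le C/n$. It follows that

$$\mathscr E(\zeta)\le2\mathscr E_\vartheta(\zeta)+n|1-\vartheta|^2\le C.$$

Along a further subsequence, therefore, $\zeta\to v$ with $\|v\|=1$. Choose a test function with $\langle\phi,v\rangle\ne0$. By Lemma 5.2,

$$n(1-\lambda)\langle\phi(\cdot/a),\zeta\rangle=\mathscr B_n(\phi(\cdot/a),\zeta)\to\mathscr B(\phi,v).$$

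Thus $n(1-\lambda)$ converges along this subsequence. □

One step of the fitted chain changes the density $\hat p$ by only $(\kappa_n-\kappa_0)/n$. One might therefore expect $\hat p$ to be close to the invariant density. But relaxation takes of the order of $n$ steps, and the end effect accumulates.

**THEOREM 5.2.** *Under the conditions of Theorem 5.1, with probability tending to one $\widehat Q$ is a Markov operator with a unique invariant probability density $\hat\pi$. Put $\pi=m/\int m$. Jointly with (5.8), for every bounded continuous $\varphi$,*

$$\int\varphi\Big(\frac{x}{\sigma\sqrt n}\Big)\hat\pi(x)\,dx\xrightarrow{d}\int\varphi\,\pi\,dx,\qquad\int|\hat\pi-\hat p|\,dx\xrightarrow{d}\int|\pi-L|\,dx.$$

*The last limit is almost surely positive.*

PROOF. After one step, the law of the fitted chain is a mixture of $\kappa_1,\dots,\kappa_n$. The mixture weights evolve by a finite stochastic matrix, so an invariant density $\hat\pi$ exists. For any such density, $\hat\pi/\hat p$ belongs to $H_n$ and is fixed by $\widehat Q^*$. Since the eigenvalue one is simple, $\hat\pi$ is unique.

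The spectral projection of $R_n^*$ at $1/\omega$ maps the constant function 1 to $\hat\pi/\hat p$. Since $\mathscr B(u,\rho)=0$ for all $u\in\mathscr V$, the corresponding projection of $R^*$ maps 1 to $\rho/\int m=\pi/L$. By (5.10) and Theorem A.3, $\hat\pi/\hat p\to\pi/L$ in $\mathscr H$. Both limits follow. The second is positive because $Z_1\ne0$, so that $\rho$ is not constant. □

REMARK 5.1. The proofs use the smoothing in the second argument of the transition density, through the identity (5.3). They do not cover the operator obtained by replacing $\xi_{t+1}$ in (2.1) with $\xi(X_{t+1})$.

## 6. Two examples.

Consider first the random walk $X_t=X_{t-1}+e_t$ with standard normal innovations. Case (a) applies, and $n(1-\hat\lambda_1)$ converges in distribution to

$$\Lambda_1=\min\Big\{\frac{\int u'^2m}{2\int u^2m}:\ u\in\mathscr V\text{ real},\ u\ne0,\ \int um=0\Big\}.$$

The same limit arises for every chain in case (a), so it is free of nuisance parameters. If $u$ and $v$ in (2.2) are restricted to affine functions, the nonzero solution is

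$$-\Lambda=\frac{\int_0^1(Z_t-\bar Z)\,dZ_t}{\int_0^1(Z_t-\bar Z)^2\,dt},\qquad\bar Z=\int_0^1Z_t\,dt.$$

This is the Dickey–Fuller limit for a regression with intercept. The parametric and nonparametric roots thus solve the same equation over different classes of functions. The Dickey–Fuller variable takes both signs, whereas $\Lambda_1>0$. We have no closed form for the law of $\Lambda_1$.

Under the local alternative $X_t=(1-\gamma/n)X_{t-1}+e_t$, the log likelihood ratio with respect to the random walk converges, jointly with (5.8), to $-\frac\gamma2(Z_1^2-1)-\frac{\gamma^2}2\int_0^1Z_t^2\,dt$. By Le Cam's third lemma, (5.8) then holds with $Z$ an Ornstein–Uhlenbeck process with drift $-\gamma Z_t$.

The random walk also shows that the exponent $1/2$ in B₂ cannot be increased. The probability that $|X_t-X_n|\le2h$ for some $t<n$ is at most $Ch\sum_{s\le n}s^{-1/2}\le Ch\sqrt n$. If there is no such $t$, then $\xi_n=0$ for every $\xi$, and (5.3) shows that $\widehat Q\xi=\xi$ forces $\xi=0$. So if $h\sqrt n\to0$, then with probability tending to one, $1$ is not an eigenvalue of $\widehat Q$.

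For the second example, take any $0<\beta<1$ and let

$$X_t=\Big|X_{t-1}+\frac{1-2\beta}{2(1+X_{t-1})}+e_t\Big|.$$

This chain belongs to case (b). By A₁ and (3.1), the expected number of observations within $h$ of a fixed point $x\ne x_0$ is $O(hn^{q/2})$ for every $q\in(2\beta,2)$. If $\beta<1/2$ and $h=n^{-s}$ with $\beta<s<1/2$, this number tends to zero. The kernel estimator at $x$ is then undefined with probability tending to one, and yet the leading eigenvalues obey (5.8).

## APPENDIX

The first result is a consequence of Theorem 1.1 of Tropp (2012).

**THEOREM A.1.** *Let $S$ be a finite sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. If all eigenvalues of $\mathbf ES$ are at least $s$, then $\mathbf P\{\lambda_{\min}(S)\le s/2\}\le d\exp\{-s/(8b)\}$.*

The second follows from the negative association of occupancy indicators [Dubhashi and Ranjan (1998)].

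**THEOREM A.2.** *Let balls be placed independently in bins. For each bin $b$, let $\chi_b\in\{0,1\}$ be an increasing function of the set of balls in $b$, and let $S=\sum\chi_b$. Then $\mathbf Ee^{-S}\le\prod\mathbf Ee^{-\chi_b}\le e^{-\mathbf ES/2}$. In particular, $\mathbf P(S\le\frac12\mathbf ES-z)\le e^{-z}$.*

The third is in Kato [(1976), Chapter IV, Section 3].

**THEOREM A.3.** *Let $R_n\to R$ in operator norm. Every neighborhood of the spectrum of $R$ eventually contains the spectrum of $R_n$. For any circle in the resolvent set of $R$, the spectral projection of $R_n$ for its interior converges in norm to that of $R$, and eventually has the same rank.*
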